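# Sharp growth of the derivatives of the metric projection onto smooth prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Metric projection; prox-regular set; nonconvex body; submanifold; focal point; higher derivatives

**Abstract.** Let $S$ be an $r$-prox-regular subset of a Hilbert space, with $r$ finite, whose boundary is a $\mathcal C^{p+1}$-submanifold with uniform bounds, $p\ge3$. For $2\le k\le p$, we show that the $k$-th derivative of the metric projection at distance $r-\varepsilon$ from $S$ is $O(\varepsilon^{-(3k-1)/2})$, with a constant independent of the dimension. This rate is attained by a planar body with analytic boundary. In $\ell^2$ it is attained along a single normal ray, which for even $k$ is impossible in finite dimension. We also find the optimal exponents for boundaries between $\mathcal C^3$ and $\mathcal C^4$, and for smooth convex sets at large distance. Finally, let $S$ be the complement of a bounded convex domain of $\mathbb R^n$ with $\mathcal C^{k+1}$ boundary, and let $r$ be optimal. Then growth $O(\varepsilon^{-k}|\log\varepsilon|^{k-1})$ forces the domain to be a ball. In the plane, the power of the logarithm cannot be increased.

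## 1. Introduction

In 2018, R. Correa, D. Salas and L. Thibault [3] carried a theorem of R. B. Holmes [8] over from convex sets to prox-regular ones. Their result concerns a closed subset $S$ of a Hilbert space and a point $y\in\operatorname{bd}S$ at which

(i) $S$ is $r$-prox-regular, and

(ii) $S$ is a closed body with $\mathcal C^{p+1}$ boundary, or is itself a $\mathcal C^{p+1}$-submanifold.

It asserts that the metric projection $P_S$ is of class $\mathcal C^p$ around every truncated ray
$$\{y+t\nu:\ 0<t<r\},$$
where $\nu$ is a unit proximal normal at $y$. The derivatives may blow up at the end of the ray, as they do at the center of a sphere. Our purpose is to determine the best quantitative form of this theorem.

Put $\varepsilon=r-t$. For the first derivative, the sharp bound $\|DP_S\|\le r/\varepsilon$ is classical [5, 2]. Each further differentiation of the equation defining $P_S$ brings in two more inverse operators of norm $O(1/\varepsilon)$. The implicit function theorem therefore gives $\|D^kP_S\|=O(\varepsilon^{-(2k-1)})$, whereas the sphere only exhibits $\varepsilon^{-k}$. The correct exponent lies halfway between the two. More precisely, we prove the following for $k\ge2$.

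1. If the boundary is of class $\mathcal C^{\max\{4,k+1\}}$, then $\|D^kP_S(y+t\nu)\|=O(\varepsilon^{-(3k-1)/2})$. For convex sets, where $r=+\infty$, the bound is $O(t^{(k-1)/2})$ as $t\to+\infty$. For $k=2$ and a $\mathcal C^s$ boundary with $3\le s<4$, the two exponents become $2+1/(s-2)$ and $1/(s-2)$.
2. None of these exponents can be lowered. The examples are built from the unit balls of the $\ell^q$ norms.
3. Among complements of smooth bounded convex domains of $\mathbb R^n$, with $r$ optimal, the spherical rate is isolated. Except for balls, not even the bound $O(\varepsilon^{-k}|\log\varepsilon|^{k-1})$ holds uniformly over the rays.

The gain over the implicit function theorem comes from the fact that a nearest point is a minimizer, and not merely a critical point. In a direction where the Hessian of the squared distance is small, the cubic term must be small too. This is the principle behind Glaeser's inequality [7]. We combine it with a normalization by the Hessian, familiar from the theory of self-concordant functions [10].

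Section 2 introduces the notation and states the three main theorems. The upper bound is proved in Section 3, the examples are studied in Section 4, and the characterization of balls is given in Section 5. Section 6 compares the results with earlier work.

## 2. Notation and statement of the results

Throughout, $X$ is a real Hilbert space and $B_X(x,\delta)$ is an open ball. For a closed set $S$, we write $d_S$ for the distance function, $\operatorname{Proj}_S(x)$ for the set of nearest points, and $P_S(x)$ for the nearest point when it is unique. Outside $S$ one has $\operatorname{Proj}_S=\operatorname{Proj}_{\operatorname{bd}S}$. The orthogonal projection onto a closed subspace $T$ is $\Pi_T$. A *closed body* is a set with connected interior which is the closure of that interior. We write $a\asymp b$ when $a/b$ stays between two positive constants.

Let $r\in\,]0,+\infty]$. The set $S$ is *$r$-prox-regular at* $y_0\in S$ when
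$$\langle\nu,w-y\rangle\le\frac1{2r}\|w-y\|^2\qquad\text{for all }w\in S,\tag{1}$$
for every $y\in S$ near $y_0$ and every unit proximal normal $\nu$ to $S$ at $y$ (see [3, Section 2]). It is *$r$-prox-regular* when this holds at all its points. In that case $P_S$ is well defined on $\{d_S<r\}$.

For a noninteger $s$, class $\mathcal C^s$ means that the Fréchet derivative of order $\lfloor s\rfloor$ is locally Hölder with exponent $s-\lfloor s\rfloor$. The norm $\|\cdot\|_{\mathcal C^s}$ is the largest of the suprema of the derivatives of order at most $s$ and, for noninteger $s$, the corresponding Hölder seminorm.

**Definition 2.1.** Let $s\ge3$ and $L\ge1$. A closed set $M$ is *$(s,L)$-smooth at* $y\in M$ if there are a closed subspace $T$ and a $\mathcal C^s$ mapping $f:B_T(0,1/L)\to T^\perp$ such that $f(0)=0$, $Df(0)=0$, $\|f\|_{\mathcal C^s}\le L$ and
$$M\cap B_X(y,1/L)\subset\{y+z+f(z):\ z\in B_T(0,1/L)\}\subset M.$$

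A $\mathcal C^s$-submanifold has this property at each point for some $L$, and one value of $L$ serves for all points of a compact submanifold. We apply the definition to $M=\operatorname{bd}S$. This covers both bodies and submanifolds of arbitrary positive codimension.

**Theorem 2.2.** *Let $s\ge3$ and $\beta=\min\{2,s-2\}$. Assume that $\operatorname{bd}S$ is $(s,L)$-smooth at $y$ and that $S$ is $r$-prox-regular at $y$, with $r\in\,]0,+\infty]$. Let $\nu$ be a unit proximal normal at $y$, let $0<t<r$, and put $x=y+t\nu$. Then $P_S$ is of class $\mathcal C^{s-1}$ near $x$,*
$$\Lambda:=\max\{1,\|DP_S(x)\|\}\le(1-t/r)^{-1},$$
*and, for every integer $k$ with $2\le k\le s-1$,*
$$\|D^kP_S(x)\|\le C\,(1+t)^{(k-1)/\beta}\,\Lambda^{\,k+(k-1)/\beta}.\tag{2}$$
*The constant $C$ depends only on $s$ and $L$.*

When $s\ge4$, the exponent of $\Lambda$ is $(3k-1)/2$. To state the lower bounds, set
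$$\Delta_k(S;t):=\sup\{\|D^kP_S(x)\|:\ d_S(x)=t\}.$$

**Theorem 2.3.** *Let $X=\mathbb R^2$ or $X=\ell^2$, let $3<q\le4$, and let $q'=q/(q-1)$. Define*
$$K_q=\{x\in X:\|x\|_{q'}\le1\},\qquad S_q=\{x\in X:d_{K_q}(x)\ge1\},\qquad Q_q=\{x\in X:\|x\|_q\le1\}.$$
*Then $S_q$ is a $1$-prox-regular closed body and $Q_q$ is a closed convex body. Their boundaries are of class $\mathcal C^q$, analytic if $q=4$, and compact if $X=\mathbb R^2$.*

*Suppose that $k=2$, or that $q=4$ and $k\ge2$. Then there is $c>0$ such that*
$$\Delta_k(S_q;1-\varepsilon)\ge c\,\varepsilon^{-k-(k-1)/(q-2)},\qquad \Delta_k(Q_q;t)\ge c\,t^{(k-1)/(q-2)}\tag{3}$$
*for all small $\varepsilon>0$ and all large $t$. In $\ell^2$, each of these bounds is realized along one fixed normal ray.*

Both exponents in (2) are therefore optimal for every admissible pair $(s,k)$. Take $q=\min\{s,4\}$ if $s>3$, and let $q\downarrow3$ if $s=3$.

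The last theorem uses Blaschke's rolling theorem [1]. Let $\Omega\subset\mathbb R^n$ be bounded, open and convex, with $\mathcal C^2$ boundary and largest principal curvature $1/r$. The rolling theorem states that every point of $\operatorname{bd}\Omega$ lies on the boundary of an open ball of radius $r$ contained in $\Omega$. Thus $r$ is the best prox-regularity constant of $\mathbb R^n\setminus\Omega$.

**Theorem 2.4.** *Let $n,k\ge2$. Let $\Omega\subset\mathbb R^n$ be a bounded open convex set with $\mathcal C^{k+1}$ boundary and largest principal curvature $1/r$, and put $S=\mathbb R^n\setminus\Omega$.*

(a) *If $\Delta_k(S;r-\varepsilon)=O(\varepsilon^{-k}|\log\varepsilon|^{k-1})$ as $\varepsilon\downarrow0$, then $\Omega$ is a ball.*

(b) *For every $\alpha>k-1$, there is such a set $\Omega\subset\mathbb R^2$, with $\mathcal C^\infty$ boundary and not a disk, for which $\Delta_k(S;r-\varepsilon)=O(\varepsilon^{-k}|\log\varepsilon|^\alpha)$.*

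For a ball centered at the origin, $P_S(x)=rx/\|x\|$, so $\Delta_k(S;r-\varepsilon)$ is a constant multiple of $\varepsilon^{-k}$.

## 3. Growth of the derivatives along normal rays

We identify the scale at which the projection is uniformly smooth. In this section, positive constants $c,c_0,C$ depend only on $s$ and $L$.

Assume the hypotheses of Theorem 2.2, translate so that $y=0$, and take $T,f$ from Definition 2.1. Put $M=\operatorname{bd}S$ and
$$\tau=1-t/r,\qquad\varphi(z)=z+f(z),\qquad F(z)=\tfrac12\|\varphi(z)\|^2-t\langle\nu,\varphi(z)\rangle.$$
By (1),
$$\tfrac12\|w\|^2-t\langle\nu,w\rangle\ge\tfrac\tau2\|w\|^2\qquad\text{for all }w\in M.\tag{4}$$
Hence $F(z)\ge\tau\|z\|^2/2$. Since $F(0)=0$, we get $DF(0)=0$ and $H:=D^2F(0)\ge\tau\,\mathrm{id}_T$. Also $\|F\|_{\mathcal C^s}\le C(1+t)$.

**Proposition 3.1.** *Let $\sigma\in[\tau,1]$ satisfy $H\ge\sigma\,\mathrm{id}_T$, and set $\delta=(\sigma/(1+t))^{1/\beta}$. Then the mapping*
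$$\eta\mapsto\delta^{-1}\big(P_M(x+\sigma\delta\eta)-y\big)$$
*is well defined on $B_X(0,c\tau/\sigma)$, and its $\mathcal C^{s-1}$ norm there is at most $C$. Moreover, $DP_M(x)=H^{-1}\Pi_T$.*

**Proof.** *Step 1: the cubic term.* We have $\delta\le1$ and $(1+t)\delta^\beta=\sigma$. Taylor's formula gives
$$\Big|F(z)-\tfrac12\langle Hz,z\rangle-\tfrac16D^3F(0)[z,z,z]\Big|\le C(1+t)\|z\|^{2+\beta}\le C\langle Hz,z\rangle\Big(\frac{\|z\|}\delta\Big)^\beta.\tag{5}$$
Apply this to $z$ and $-z$ with $\|z\|=\delta/(2L)$. Since $F(\pm z)\ge0$, we obtain $|D^3F(0)[z,z,z]|\le C\langle Hz,z\rangle$ on that sphere. By homogeneity,
$$|D^3F(0)[z,z,z]|\le C\langle Hz,z\rangle\frac{\|z\|}\delta\qquad\text{for all }z\in T.\tag{6}$$
From (5) and (6), there is $c_0<1/L$ such that
$$F(z)\ge\tfrac14\langle Hz,z\rangle\qquad\text{whenever }\|z\|\le c_0\delta.\tag{7}$$

*Step 2: normalization.* The operator $A=(\sigma H^{-1})^{1/2}$ is invertible and $\|A\|\le1$. On $B_T(0,1/L)$ define
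$$G(\zeta)=\frac{F(\delta A\zeta)}{\sigma\delta^2},\qquad\Psi(\zeta)=\frac{\varphi(\delta A\zeta)}\delta.$$
Then $\|\Psi\|_{\mathcal C^s}\le C$, and
$$G(0)=0,\qquad DG(0)=0,\qquad D^2G(0)=\mathrm{id}_T.$$
By (6) and polarization, $\|D^3G(0)\|\le C$.

Let $j=s$, or let $j$ be an integer in $[4,s]$. Then $j\ge2+\beta$, so the seminorm of order $j$ of $G$ is at most
$$C(1+t)\delta^{j-2}/\sigma=C\delta^{j-2-\beta}\le C.$$
Together with the bounds at the origin, this proves $\|G\|_{\mathcal C^s}\le C$.

*Step 3: localization.* Put $G_\eta=G-\langle\eta,\Psi\rangle$. Choose $c$ so that $9c<c_0$ and
$$D^2G_\eta(\zeta)\ge\tfrac12\mathrm{id}_T\qquad\text{for }\|\eta\|\le c,\ \|\zeta\|\le9c.$$
Let $\|\eta\|<c\tau/\sigma$ and $e=\sigma\delta\eta$. Consider any $w\in M$ with $\|w-x-e\|\le\|x+e\|$. This inequality says that the left side of (4) is at most $\langle e,w\rangle$. Therefore
$$\|w\|\le2\|e\|/\tau<2c\delta.$$
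So $w=\varphi(z)$ with $\|z\|\le c_0\delta$, and $\|w\|\le2\|z\|$. Writing $z=\delta A\zeta$, we deduce from (7) that
$$\tfrac14\sigma\delta^2\|\zeta\|^2\le F(z)\le\|e\|\,\|w\|\le2\sigma\delta^2\|\eta\|\,\|\zeta\|.$$
Thus every such $w$ equals $\delta\Psi(\zeta)$ with $\|\zeta\|\le8\|\eta\|$.

On the other hand,
$$\|\delta\Psi(\zeta)-x-e\|^2-\|x+e\|^2=2\sigma\delta^2G_\eta(\zeta).$$
The strongly convex function $G_\eta$ has a unique minimizer $\zeta(\eta)$ on the closed ball of radius $9c$. The minimum is at most $G_\eta(0)=0$, so $\|\zeta(\eta)\|\le8\|\eta\|$. It follows that $\zeta(\eta)$ is the unique critical point of $G_\eta$ in that ball, and that
$$\operatorname{Proj}_M(x+e)=\{\delta\Psi(\zeta(\eta))\}.$$

*Step 4: differentiation.* By the implicit function theorem,
$$D\zeta(\eta)=\big(D^2G_\eta(\zeta(\eta))\big)^{-1}D\Psi(\zeta(\eta))^*.$$
The right side, as a function of the pair $(\zeta,\eta)$, has $\mathcal C^{s-2}$ norm at most $C$. Repeated use of the chain rule bounds $\zeta$, and then $\Psi\circ\zeta$, in $\mathcal C^{s-1}$. Finally, $D\zeta(0)=A\Pi_T$, whence $DP_M(x)=\sigma^{-1}A^2\Pi_T=H^{-1}\Pi_T$. □

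**Proof of Theorem 2.2.** Since $x\notin S$, we have $P_S=P_M$ near $x$. Proposition 3.1 with $\sigma=\tau$ gives the smoothness, and shows that $\Lambda=\max\{1,\|H^{-1}\|\}\le1/\tau$. We may then apply it with $\sigma=1/\Lambda$. This yields
$$\|D^kP_S(x)\|\le C\delta(\sigma\delta)^{-k},$$
which is (2). □

On a fixed ray of a finite-dimensional space, the exponent can be rounded down.

**Corollary 3.2.** *In Theorem 2.2, suppose that $X$ is finite dimensional and $r$ is finite. For fixed $y$ and $\nu$,*
$$\|D^kP_S(y+t\nu)\|=O\big((r-t)^{-\lfloor k+(k-1)/\beta\rfloor}\big)\qquad\text{as }t\uparrow r.$$

**Proof.** Write $P_S(x+e)=\varphi(Z(e))$, so that $\nabla F(Z(e))=D\varphi(Z(e))^*e$. The derivatives of $F$ at $0$ are affine in $t$. Differentiating the identity at $e=0$, we see by induction that the entries of $D^jZ(0)$, $j\le k$, are polynomials in $t$ and in the entries of $H^{-1}$. Hence $t\mapsto D^kP_S(y+t\nu)$ is rational. The order of its pole at $r$ is an integer, and (2) bounds that order. □

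For even $k$ and $q=4$, the single-ray assertion about $S_q$ in Theorem 2.3 therefore has no finite-dimensional counterpart.

## 4. Bodies with the fastest growth

In this section $X=\mathbb R^2$ or $\ell^2$, with canonical basis $(e_j)_{j\ge1}$. We fix $q\in\,]3,4]$ and put $\beta=q-2$ and $h(v)=\|v\|_q$. Note that $h(v)\le\|v\|$.

The third derivative of $\sum_j|v_j|^q$ is a diagonal form whose coefficients are uniformly Hölder with exponent $q-3$. For $q=4$ the sum is a continuous polynomial. Thus $h$ is of class $\mathcal C^q$ off the origin, and analytic there if $q=4$. Its gradient is given by
$$(\nabla h(v))_j=\operatorname{sgn}(v_j)\big(|v_j|/h(v)\big)^{q-1}.$$

**Lemma 4.1.** *The sets $S_q$ and $Q_q$ have the properties stated in the first paragraph of Theorem 2.3. If $0<\|v\|<1$ and $x=v+\nabla h(v)$, then*
$$v=x-P_{K_q}(x),\qquad d_{S_q}(x)=1-\|v\|,\qquad P_{S_q}(x)=x-v+\frac v{\|v\|}.\tag{8}$$

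**Proof.** The assertions about $Q_q$ follow from $\nabla h\ne0$.

The function $h$ is the support function of the bounded closed convex set $K=K_q$. For $v\neq0$, the only point of $K$ at which $v$ is normal is therefore $\nabla h(v)$. Hence $v\mapsto v+\nabla h(v)$ is a bijection from $X\setminus\{0\}$ onto $X\setminus K$, with inverse $v(x)=x-P_K(x)$. Its derivative $\mathrm{id}+D^2h(v)$ is invertible, so $v(\cdot)$ is of class $\mathcal C^{q-1}$.

As $\nabla d_K=v/\|v\|$, the function $d_K$ is of class $\mathcal C^q$ off $K$, analytic if $q=4$, and has no critical point there. So $\operatorname{bd}S_q=\{d_K=1\}$ has the stated regularity, and $S_q$ is the closure of its interior $\{d_K>1\}$. This interior is the complement of a bounded convex set and is connected.

At $y\in\operatorname{bd}S_q$, the open unit ball centered at $P_K(y)$ misses $S_q$, and the only unit proximal normal is $P_K(y)-y$. This proves the $1$-prox-regularity and (8). □

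Both families have the same limiting profile. Let $\psi$ be the inverse of $u\mapsto u+u^{q-1}$ on $]0,+\infty[$. It is smooth and $1$-Lipschitz.

**Lemma 4.2.** *For each $k\ge2$ there is $U\ge1$ such that $\psi^{(k)}(u+u^{q-1})\ne0$ for all $u\in[U,2U]$.*

**Proof.** The function $\xi\mapsto U^{-1}\psi(U^{q-1}\xi)$ is the inverse of $w\mapsto U^{-\beta}w+w^{q-1}$. As $U\to+\infty$, its $k$-th derivative converges locally uniformly on $]0,+\infty[$ to that of $\xi^{1/(q-1)}$, which has no zero. □

**Proof of Theorem 2.3.** It remains to prove (3). We treat the two bodies in parallel. Limits are taken as $\varepsilon\downarrow0$ for $S_q$, and as $t\to+\infty$ for $Q_q$.

*Step 1: choice of the points.* Given a unit vector $a$ with positive coordinates and an index $j$, make the following definitions.

- For $S_q$, put
$$v=\varepsilon a,\quad x=v+\nabla h(v),\quad\mu=h(v),\quad\rho=\mu^{1+1/\beta},\quad u=v_j/\rho,\quad\kappa=\rho/\varepsilon.$$
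- For $Q_q$, put
$$b=a/h(a),\quad\mu=t/\|\nabla h(b)\|,\quad x=b+\mu\nabla h(b),\quad\rho=\mu^{-1/\beta},\quad u=b_j/\rho,\quad\kappa=\rho.$$

The distance from $x$ to the body is $1-\varepsilon$ in the first case and $t$ in the second. In both cases $x_j=\rho(u+u^{q-1})$. Moreover, $u$ is the product of $a_j$ and a factor which is independent of $j$ and tends to infinity.

Take $U$ from Lemma 4.2. In $\ell^2$, fix $a=(\sqrt3\,2^{-i})_{i\ge1}$, so that $x$ moves on a fixed normal ray, and choose $j$ with $u\in[U,2U]$. In $\mathbb R^2$, take $j=2$ and choose $a=(\cos\theta,\sin\theta)$ with $u=U$, by the intermediate value theorem. In either space,
$$\rho\asymp\varepsilon^{1+1/\beta},\ \ \kappa\asymp\varepsilon^{1/\beta}\quad\text{for }S_q,\qquad\qquad\rho=\kappa\asymp t^{-1/\beta}\quad\text{for }Q_q.\tag{9}$$

*Step 2: the profile.* Let $P$ be the projection onto the body under consideration. For $|\lambda|\le1/2$, set
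$$x'=x+\rho\lambda e_j,\qquad\pi(\lambda)=\kappa^{-1}\langle P(x'),e_j\rangle.$$
We claim that, uniformly in $\lambda$,
$$\pi(\lambda)=\psi(u+u^{q-1}+\lambda)+o(1).\tag{10}$$

For $S_q$, let $v'=x'-P_{K_q}(x')$ and $u'=v'_j/\rho$. The mapping $\mathrm{id}-P_{K_q}$ is nonexpansive, so $\|v'-v\|\le\rho/2=o(\varepsilon)$. Hence $|u'-u|\le1/2$, $h(v')/\mu\to1$ and $\|v'\|/\varepsilon\to1$. The $j$-th coordinate of $x'=v'+\nabla h(v')$ now reads
$$u+u^{q-1}+\lambda=u'+(1+o(1))\,(u')^{q-1}.\tag{11}$$
By (8), $\pi(\lambda)=u'+o(1)$. This gives (10).

For $Q_q$, let $b'=P(x')$ and $u'=b'_j/\rho=\pi(\lambda)$. Then $\|b'-b\|\le\rho/2\to0$. We have $x'=b'+\mu'\nabla h(b')$, where $\mu'=d_{Q_q}(x')/\|\nabla h(b')\|$, and thus $\mu'/\mu\to1$. The $j$-th coordinate again gives (11), and (10) follows.

*Step 3: passage to derivatives.* Take $s=q$ if $q<4$, and $s=k+2$ if $q=4$. Then $s-1>k$. The boundary is $(s,L)$-smooth at $P(x)$ with a fixed $L$, because $P(x)$ is a fixed point in $\ell^2$ and the boundary is compact in $\mathbb R^2$.

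Apply Proposition 3.1 with $\sigma=\tau$. By (9), $\tau\delta\asymp\rho$ and $\delta\asymp\kappa$. The functions $\pi$ are therefore bounded in $\mathcal C^{s-1}$ on a fixed interval around $0$. By the Arzelà–Ascoli theorem, the error in (10) tends to zero in $\mathcal C^k$ on that interval. Lemma 4.2 then bounds $|\pi^{(k)}(0)|$ away from zero. Consequently
$$\|D^kP(x)\|\ge c\,\kappa\rho^{-k},$$
and (9) gives (3). □

## 5. Bodies with the slowest growth

Let $S\subset\mathbb R^n$ be an $r$-prox-regular closed body, with $r$ finite, whose boundary is a $\mathcal C^3$ hypersurface. Fix $\bar x$ with $d_S(\bar x)=r$, and fix $\bar y\in\operatorname{Proj}_S(\bar x)$. Constants may now depend on these data.

Let $\varphi(z)=\bar y+z+f(z)$ parametrize $\operatorname{bd}S$ over its tangent space $T$ at $\bar y$. Put
$$F_x(z)=\tfrac12\|\varphi(z)-x\|^2,\qquad V=\operatorname{Ker}D^2F_{\bar x}(0).$$
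Thus $\dim V$ is the multiplicity of $\bar x$ as a focal point along the normal at $\bar y$.

We perform a Lyapunov–Schmidt reduction. Let $V^\perp$ be the orthogonal complement of $V$ in $T$. By the implicit function theorem, the small solutions of $\nabla F_{\bar x}(z)\in V$ form a $\mathcal C^2$ graph
$$z(\zeta)=\zeta+\xi(\zeta),\qquad\zeta\in V,\quad\xi(\zeta)\in V^\perp.$$
Define $g(\zeta)=F_{\bar x}(z(\zeta))-r^2/2\ge0$. Then
$$\nabla g(\zeta)=\nabla F_{\bar x}(z(\zeta)),$$
so $g$ is of class $\mathcal C^3$. For $a\in V$ and $u=Dz(\zeta)a$, differentiation gives
$$D^2F_{\bar x}(z(\zeta))u=D^2g(\zeta)a,\qquad D^3F_{\bar x}(z(\zeta))[u,u,u]=D^3g(\zeta)[a,a,a].\tag{12}$$
For the second identity, differentiate twice and pair with $u$. The additional term $\langle D^2\xi(\zeta)[a,a],D^2g(\zeta)a\rangle$ vanishes by orthogonality.

At $\zeta=0$, the two sides of the first identity lie in $V^\perp$ and $V$ respectively, so $D^2g(0)=0$. The Lipschitz function
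$$E=|g|+\|\nabla g\|+\|D^2g\|$$
therefore vanishes at the origin.

**Lemma 5.1.** *If $\zeta\in V$ is small and $\varepsilon:=E(\zeta)>0$, then*
$$\|D^3g(\zeta)\|\le C\big(\varepsilon^3\Delta_2(S;r-\varepsilon)+\varepsilon\big).$$

**Proof.** Write $z=z(\zeta)$ and $y=\varphi(z)$, and let $\nu$ be the unit normal at $y$ pointing out of $S$. The tangential component of $\bar x-y$ has norm at most $C\|\nabla g(\zeta)\|$. Also $\|\bar x-y\|^2=r^2+2g(\zeta)$, and $\langle\bar x-y,\nu\rangle>0$ by continuity. Hence the point $x=y+(r-\varepsilon)\nu$ satisfies
$$\|x-\bar x\|\le C\varepsilon.$$
By (1), $P_S(x)=y$, $d_S(x)=r-\varepsilon$, and $H=D^2F_x(z)$ is positive definite.

Take a unit vector $a\in V$ and put $u=Dz(\zeta)a$. The derivatives of $F_x$ and $F_{\bar x}$ of orders two and three differ by $O(\varepsilon)$. By (12),
$$\|Hu\|\le C\varepsilon,\qquad D^3g(\zeta)[a,a,a]=D^3F_x(z)[u,u,u]+O(\varepsilon).\tag{13}$$

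Choose $w$ tangent to $\operatorname{bd}S$ at $y$ with $D\varphi(z)^*w=Hu$. Then $\|w\|\le C\varepsilon$. The curve $Z(\lambda)=\Pi_T(P_S(x+\lambda w)-\bar y)$ is of class $\mathcal C^2$ near $0$ and satisfies
$$\nabla F_x(Z(\lambda))=\lambda\,D\varphi(Z(\lambda))^*w.$$
One differentiation gives $Z'(0)=u$. A second differentiation, paired with $u$, gives
$$D^3F_x(z)[u,u,u]=-\langle Hu,Z''(0)\rangle+2\langle w,D^2\varphi(z)[u,u]\rangle.$$
Since $\|Z''(0)\|\le\Delta_2(S;r-\varepsilon)\|w\|^2$, the conclusion follows from (13) and polarization. □

**Proposition 5.2.** *If $\Delta_2(S;r-\varepsilon)=O(\varepsilon^{-2}|\log\varepsilon|)$, then near $\bar y$ the set $\operatorname{Proj}_S(\bar x)$ is a $\mathcal C^2$-submanifold, without boundary, of dimension $\dim V$.*

**Proof.** Fix a unit vector $a\in V$ and put $e(\lambda)=E(\lambda a)$ for small $\lambda\ge0$. By Lemma 5.1,
$$|e'|\le Ce|\log e|$$
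almost everywhere on $\{e>0\}$. So $\log|\log e|$ is Lipschitz on every component of that set. Since $e(0)=0$, any component would have a left endpoint where $e$ vanishes, and $\log|\log e|$ would be unbounded near it. Hence $E=0$ on a ball around $0$ in $V$.

In particular $g=0$ there, so all the points $\varphi(z(\zeta))$ are nearest to $\bar x$. Conversely, a nearest point close to $\bar y$ is critical for $F_{\bar x}$ and thus has this form. □

**Proof of Theorem 2.4(a).** *Step 1: reduction to $k=2$.* Suppose $k\ge3$. We use the standard interpolation inequality
$$\|W'(0)\|\le C_k\big(\rho^{-1}\sup\|W\|+\rho^{k-2}\sup\|W^{(k-1)}\|\big)$$
for $W$ of class $\mathcal C^{k-1}$ on $[-\rho,\rho]$. Apply it to $W(\lambda)=DP_S(x+\lambda w)$, where $d_S(x)=r-\varepsilon$, $\|w\|=1$ and $\rho=\varepsilon/|\log\varepsilon|$.

For small $\varepsilon$, the function $r-d_S$ stays in $[\varepsilon/2,3\varepsilon/2]$ on this segment, so $\|W\|\le2r/\varepsilon$. Together with the hypothesis on $D^kP_S$, this gives
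$$\Delta_2(S;r-\varepsilon)=O(\varepsilon^{-2}|\log\varepsilon|).$$
Thus Proposition 5.2 applies, whatever the value of $k\ge2$.

*Step 2: nearest points and normal cones.* The set $K=\{x:B_X(x,r)\subset\Omega\}$ is compact and convex. Let $\mathbb B$ be the closed unit ball. By the rolling theorem, the convex subset $K+r\mathbb B$ of $\overline\Omega$ contains $\operatorname{bd}\Omega$. Hence
$$\overline\Omega=K+r\mathbb B.$$
Let $N(x)$ be the normal cone of $K$ at $x\in K$, and suppose $N(x)\ne\{0\}$. Then
$$d_S(x)=r,\qquad\operatorname{Proj}_S(x)=\{x+rw:\ w\in N(x),\ \|w\|=1\}.\tag{14}$$
Indeed, for a unit vector $w$, the point $x+rw$ belongs to $\operatorname{bd}\Omega$ exactly when it maximizes $\langle w,\cdot\rangle$ on $K+r\mathbb B$, that is, when $w\in N(x)$.

We claim that if $Y=\operatorname{span}N(x)$ has dimension at least two, then $N(x)=Y$. By (14) and Proposition 5.2, the set of unit vectors of $N(x)$ is a submanifold near each of its points. Those in the relative interior of $N(x)$ are dense in this set, so its dimension is everywhere $\dim Y-1$. It is therefore open and closed in the unit sphere of $Y$. That sphere is connected, and the claim follows.

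*Step 3: conclusion.* Choose $\bar y\in\operatorname{bd}\Omega$ where a principal curvature equals $1/r$, and let $\bar x\in K$ be the center of the interior tangent ball of radius $r$. Then $V\ne\{0\}$. By Proposition 5.2, (14) and the claim, $N(\bar x)$ is a subspace of dimension at least two.

This subspace is orthogonal to $K-K$, so it is contained in $N(x)$ for every $x\in K$. By the claim, every $N(x)$ is a subspace. Each linear functional attains its maximum on $K$ at some point, and hence also its minimum at that point. Thus $K$ is a singleton and $\Omega$ is a ball. □

**Proof of Theorem 2.4(b).** Write $\alpha=(k-1)(1+b)$ with $b>0$. Put $u(\theta)=(\cos\theta,\sin\theta)$ and
$$\chi(\theta)=\exp\big(-|\sin\theta|^{-1/b}\big),\qquad\gamma(\theta)=\int_0^\theta(1+\chi(\vartheta))\,u'(\vartheta)\,d\vartheta,$$
with $\chi=0$ on $\pi\mathbb Z$. The function $\chi$ is smooth and $\pi$-periodic. So $\gamma$ is a smooth closed convex curve with nonconstant radius of curvature $1+\chi$. Let $\Omega$ be its interior. Then $r=1$.

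A point at distance $1-\varepsilon\in\,]0,1[$ from $S$ has the form $x=\gamma(\theta)-(1-\varepsilon)u(\theta)$, and $P_S(x)=\gamma(\theta)$. With $\sigma=\varepsilon+\chi(\theta)$, we have
$$\nabla\theta=u'/\sigma,\qquad\nabla\varepsilon=u,\qquad DP_S=\frac{1+\chi}\sigma\,u'\otimes u'.$$
Each further differentiation acts through $\sigma^{-1}\partial_\theta$ and $\partial_\varepsilon$. By induction, every entry of $D^kP_S$ is a finite sum of terms
$$A(\theta)\,\sigma^{-m}\prod_i\frac{\chi^{(j_i)}(\theta)}\sigma,\qquad0\le m\le k,\quad j_i\ge1,\quad\sum_ij_i\le k-1,\tag{15}$$
where $A$ is smooth and periodic.

For $j\le k-1$ and small $\varepsilon$,
$$|\chi^{(j)}|\le C\chi\,|\log\chi|^{j(1+b)}\le C\sigma\,|\log\varepsilon|^{j(1+b)}.$$
The first inequality follows by differentiating $\chi$. The second is clear if $\chi\ge\varepsilon$. If $\chi<\varepsilon$, it holds because $v\mapsto v|\log v|^{j(1+b)}$ increases near $0$. As $\sigma\ge\varepsilon$, each term in (15) is $O(\varepsilon^{-k}|\log\varepsilon|^\alpha)$. □

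**Remark 5.3.** Lemma 5.1 also gives a lower bound at any focal point of finite type. Suppose that the boundary is $\mathcal C^\infty$, that $V\neq\{0\}$, and that $g$ vanishes at $0$ to finite order $m$. Since $g\ge0$, the integer $m$ is even and at least four. Along a direction $a$ where the leading Taylor term is nonzero,
$$E(\lambda a)\asymp\lambda^{m-2},\qquad\|D^3g(\lambda a)\|\asymp\lambda^{m-3}.$$
Hence $\Delta_2(S;r-\varepsilon)\ge c\,\varepsilon^{-2-1/(m-2)}$ for all small $\varepsilon$. The least degenerate case $m=4$ thus produces the maximal rate $\varepsilon^{-5/2}$. It occurs, for instance, for the exterior of every noncircular ellipse.

## 6. Final comments

The qualitative theory surrounding [3] is well developed. Fitzpatrick and Phelps [6] proved a converse of Holmes' theorem under an invertibility condition. Salas and Thibault obtained converses for submanifolds [13] and for nonconvex bodies [14]. Salas [12] has recently shown that, in infinite dimension, $\mathcal C^k$ smoothness of the squared distance does not force a $\mathcal C^k$-submanifold. In Euclidean space, Dudek and Holly [4] established smoothness on the largest open set where the projection is defined.

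The closest quantitative work known to us is that of Leobacher and Steinicke [9]. They express $DP_S$ through the shape operator, and derive criteria for the boundedness of higher derivatives on tubular neighborhoods. The identity $DP_M(x)=H^{-1}\Pi_T$ in Proposition 3.1 is this known formula. We are not aware of an earlier determination of the optimal growth for $k\ge2$.

For $q=4$, the profile $\psi$ is the inverse of $u+u^3$, and the scale $\varepsilon^{3/2}$ in (9) is that of the classical cusp of an evolute. Theorem 2.2 shows that no higher degeneracy at a nearest point gives faster growth, whatever the dimension and codimension. Proposition 5.2 resembles Ozawa's theorem [11] that the critical sets of distance functions on a taut submanifold are nondegenerate critical manifolds. Here the hypothesis is a growth bound, and the conclusion concerns nearest points at distance $r$ only.

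The proof of Theorem 2.4 uses finite dimension, both to attain the largest curvature and to split off the kernel $V$. We do not know whether the same characterization of balls holds for bounded convex domains of an infinite-dimensional Hilbert space.
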